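\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Settle}{\textnormal{\textsc{Settle}}}
\newcommand{\Rotate}{\textnormal{\textsc{Rotate}}}
\newcommand{\Carry}{\textnormal{\textsc{Carry}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}\ }

\title{\textbf{Shadowing Outage in Spatially Controlled Relay Networks:}\\
\textbf{The Optimal Mobility Exponent for Short Time Slots}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
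\maketitle

\begin{abstract}
We study how reliable a beamforming network can be made by steering its relays. In the model of Kalogerias and Petropulu, $R$ relays move in the plane at bounded speed, through log-normal shadowing with exponential correlation in space and time. Each relay measures the channel only at its own position. Let $\Lambda$ be the number of correlation distances that a relay can cover in one correlation time. Let $P^*$ be the smallest long-run probability, over all causal policies, that the large-scale Signal-to-Interference+Noise Ratio (SINR) misses its target. For fixed $R$ and large $\Lambda$, we prove that, up to powers of $\log\Lambda$,
\[
u^2\Lambda^{\alpha_R}\lesssim\log(1/P^*)\lesssim\bar u^2\Lambda^{\alpha_R},
\qquad \alpha_R=1-\frac{1}{2^{R+1}-2},
\]
where $u$ and $\bar u$ are the worst-case and best-case fade margins. We assume that $u$ exceeds an absolute constant, that the correlation time spans at least $\Lambda^3$ time slots, and that the side of the region, in correlation distances, lies between $\sqrt\Lambda$ and a fixed power of $\Lambda$. In this regime, one, two and three steered relays have diversity orders $\Lambda^{1/2}$, $\Lambda^{5/6}$ and $\Lambda^{13/14}$, up to logarithms, whereas $R$ relays that ignore the channel have diversity order at most $R$. In the same regime, the exponent $1-2^{-R}$ is achievable with no messages between the motion controllers.
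\end{abstract}

\noindent\textbf{Keywords.} Mobile Relay Beamforming, Outage Probability, Diversity Order, Network Mobility Control, Gaussian Random Fields, Pursuit and Evasion.

\section{Introduction}

The purpose of a relay network is to keep a link alive when individual channels fade. For relays at fixed positions, the diversity order is limited by the number of relays \cite{LTW,SU}. Mobile relays can also move away from a fade. However, they see the channel only where they stand, their speed is limited, and the way to a better position may lead through a worse one. It is therefore not clear how much reliability motion control can provide.

Kalogerias and Petropulu \cite{KP} introduced a model in which this question can be posed. The shadowing is a Gaussian field in space and time, and the relays choose their positions from causal Channel State Information (CSI). They derived the policy that maximizes the expected SINR one slot ahead. Their simulations show a gain in the mean, together with a large standard deviation caused by fading. Later work applied the formulation to relay selection \cite{DKP} and treated longer horizons by reinforcement learning \cite{EDP}. These works optimize a mean. So does the theory of time-varying Gaussian process bandits \cite{BSC,MK}, which uses the same temporal dynamics. The mobility diversity algorithms of \cite{BGMZ} search a small neighborhood for a good position against multipath fading. To our knowledge, the smallest outage probability that causal motion control can sustain in a changing field has not been characterized, even for one relay.

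In this paper, we find its exponent for every fixed number $R$ of relays (Theorem \ref{thm:main}). Outage refers to the large-scale SINR, which is determined by path loss and shadowing. We assume short time slots, a region of suitable size, and a fade margin above an absolute constant (Assumption \ref{as}). The margin need not tend to infinity. The governing parameter is
\[
\Lambda=\frac{\text{speed}\times\text{correlation time}}{\text{correlation distance}} .
\]
Apart from the squared margin and logarithmic factors, $\log(1/P^*)$ grows as $\Lambda^{\alpha_R}$, with
\[
\alpha_1=\tfrac12,\quad\alpha_2=\tfrac56,\quad\alpha_3=\tfrac{13}{14},\quad\ldots,\quad\alpha_R=1-\frac1{2^{R+1}-2}.
\]
Thus a second relay changes the power of $\Lambda$, although the SINR is a sum over the relays and the one-step problem of \cite{KP} separates completely. The reason is that one relay can cross a deep fade while another holds the link. Part of this benefit needs only a common clock: in the same regime, controllers that exchange no messages achieve the exponent $1-2^{-R}$ (Theorem \ref{thm:silent}).

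Both bounds are proved by turning the control problem into a deterministic game, in which the channel is an opponent with limited energy. For the converse, the opponent surrounds the relays one after another with walls of decreasing thickness. For achievability, we give a recursive strategy in which $k-1$ relays hold the link while the $k$-th explores.

Related survival problems have been studied for fixed local rules \cite{MC,OVKK}, and for a target that can foresee its environment \cite{St,SS}. Our game is in the spirit of Conway's angel problem \cite{Con}. Hierarchical escape strategies are familiar from that problem \cite{Gacs} and from fast-robber games \cite{Fom}, where the evader sees the whole board. We borrow two further ideas. Unions of a row and a column are the standard pairwise intersecting family in graph searching on grids \cite{ST}, and our tracking routine is a continually refreshed form of sequential halving \cite{KKS}.

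\textit{Notation.} We write $\ell\triangleq\log\Lambda$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to positions, and $|X|\triangleq\max\{|X_1|,|X_2|\}$ for a pair of channel values. The standard normal distribution function is $\Phi$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $R$, on the ratio $\sigma_\xi/\eta$, and on the number $A$ in Assumption \ref{as}.

\section{System Model}

A source reaches a destination only through $R$ single-antenna Amplify \& Forward relays. The relays move in a closed square $\mathcal S\subset\mathbb R^2$. Time is slotted, and the position of relay $i$ satisfies
\[
\|\p_i(t+1)-\p_i(t)\|_2\le v .
\]
With optimal beamforming under a total relay power budget $P_c$, the SINR at the destination equals \cite[Section 4.3]{KP}
\begin{equation}\label{eq:sinr}
\sum_{i=1}^R\frac{x_iy_i}{x_i+y_i+1},\qquad x_i=\frac{P_0|f_i|^2}{\sigma^2},\quad y_i=\frac{P_c|g_i|^2}{\sigma_0^2}.
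\end{equation}
Here $P_0$ is the source power, $f_i$ and $g_i$ are the gains of the two hops, and $\sigma^2$ and $\sigma_0^2$ are the noise powers at the relays and at the destination.

Each gain is a product of path loss, shadowing and multipath fading. The multipath factor is white in time, so no causal motion can anticipate it. As is customary for shadowing outage \cite{Gold}, we use the \textit{large-scale SINR} $V(t)$, in which this factor is replaced by a constant. That is, $V(t)$ is the sum in \eqref{eq:sinr} with
\[
x_i=\bar x(\p_i(t))\,10^{\sigma_S(\p_i(t),t)/10},\qquad y_i=\bar y(\p_i(t))\,10^{\sigma_D(\p_i(t),t)/10}.
\]
The known positive continuous functions $\bar x$ and $\bar y$ collect powers and path loss, and $\sigma_S$ and $\sigma_D$ are the shadowing fields in dB. Given a target $\zeta>0$, slot $t$ is in \textit{outage} if $V(t)<\zeta$.

\section{Spatiotemporal Channel Model}

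\subsection{Shadowing \& Measurements}

As in \cite{KP}, which extends Gudmundson's model \cite{Gud}, the fields $\sigma_S$ and $\sigma_D$ are centered and jointly Gaussian. Each has covariance
\[
\eta^2\exp\left(-\frac{\|\p-\q\|_2}{\beta}-\frac{|t-s|}{\gamma}\right),
\]
and their cross-covariance is $\kappa$ times this, with $0\le\kappa<1$. In each slot, each relay measures both fields at its own position. Multipath fading adds a $\mathcal N(0,\sigma_\xi^2)$ term to each measurement. These terms are independent across relays, hops and slots, and independent of the shadowing.

Define
\[
\Lambda\triangleq\frac{v\gamma}{\beta},\qquad n\triangleq\frac\beta v,\qquad L\triangleq\frac{\text{side of }\mathcal S}{\beta}.
\]
From now on, the unit of length is $\beta$ and the unit of time is $n$ slots, so relays move at speed at most one. The pair $X=(X_1,X_2)\triangleq(\sigma_S,\sigma_D)/\eta$ is then the restriction to slot times of a continuous stationary Gaussian field on $\mathbb R^2\times\mathbb R$. Each component has covariance $\exp(-\|\p-\q\|_2-|t-s|/\Lambda)$.

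\subsection{Some Technical Considerations}

Let $(\mathbb H,\|\cdot\|)$ be the Cameron--Martin space of $X$. We use three standard results \cite{Bog,AT}.

\begin{description}
\item[G1.] (Cameron--Martin formula with Cauchy--Schwarz.) If $Z$ is independent of $X$ and $h\in\mathbb H$, then $\PP((X+h,Z)\in E)^2\le e^{\|h\|^2}\PP((X,Z)\in E)$ for every measurable $E$.
\item[G2.] (Borell's inequality.) Restrict $X$ to a compact set. Let $\mathcal E$ be a closed set of continuous functions with $\PP(X\in\mathcal E)\ge1/2$. With probability at least $1-e^{-r^2/2}$, we can write $X=X^0+h$ on that set, with $X^0\in\mathcal E$ and $\|h\|\le r$. In particular, if $F$ is a continuous seminorm and $F(h)\le M\|h\|$ on $\mathbb H$, then $\PP(F(X)>2\,\mathbb EF(X)+Mr)\le e^{-r^2/2}$.
\item[G3.] (Dudley's bound.) Consider a continuous centered Gaussian process with standard deviations at most $\varsigma$ and covering numbers $N(r)$ in its $L^2$ metric. The expected supremum of its modulus is at most $C\int_0^\varsigma\sqrt{\log(2N(r))}\,dr$.
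\end{description}

For $\z\in\mathbb Z^2$, let $U_\z\triangleq\z+[0,1]^2$. Fix a smooth function $\phi\ge0$ that is supported in $(-1,1)^2$ and equals one on $[-\frac12,\frac12]^2$.

\begin{lem}\label{lem:cm}\textbf{\textup{(Energy of a Fade)}}
There is an absolute constant $C$ such that, for every $h\in\mathbb H$ and every time interval $I$:
\begin{enumerate}
\item[(a)] $\sum_\z\sup_{U_\z\times\mathbb R}|h|^2\le C\|h\|^2$;
\item[(b)] $\sum_\z\sup_{\p\in U_\z}\sup_{s,t\in I}|h(\p,t)-h(\p,s)|^2\le C\|h\|^2|I|/\Lambda$;
\item[(c)] $|h(\p,t)-h(\q,s)|^2\le2\|h\|^2(\|\p-\q\|_2+|t-s|/\Lambda)$.
\end{enumerate}
Moreover, let $f(\p,t)=\sum_\z g_\z(t)\phi(\p-\z)$ be a finite sum, with each $g_\z$ continuous, piecewise linear and compactly supported. Then
\begin{enumerate}
\item[(d)] $\|(f,\kappa f)\|^2\le C\sum_\z\int(\Lambda\dot g_\z^2+g_\z^2/\Lambda)\,dt$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:cm}] See Appendix A. \end{proof}

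\section{Outage-Optimal Spatial Control}

\subsection{Base Formulation}

A \textit{policy} chooses the positions in each slot as a Borel function of all earlier measurements of all relays, and of an independent random seed. It must respect the speed limit. Its outage probability, and the optimal value, are
\[
P_{\rm out}\triangleq\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\PP(\text{slot $j$ is in outage}),\qquad P^*\triangleq\inf_{\text{policies}}P_{\rm out}.
\]
The worst-case and best-case \textit{fade margins}, in standard deviations of the shadowing, are
\[
u\triangleq\frac{10}{\eta}\log_{10}\frac{\min_{\mathcal S}\min\{\bar x,\bar y\}}{2\zeta+1},\qquad
\bar u\triangleq\frac{10}{\eta}\log_{10}\frac{R\max_{\mathcal S}\bar x}{\zeta}\ \ge u .
\]
The function $xy/(x+y+1)$ is smaller than $x$, and it is at least $\zeta$ when $x,y\ge2\zeta+1$. Consequently,
\begin{align}
|X|\le u\text{ at the position of some relay}&\ \Longrightarrow\ \text{no outage},\label{eq:safe}\\
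X_1\le-\bar u\text{ at the positions of all relays}&\ \Longrightarrow\ \text{outage}.\label{eq:dead}
\end{align}
The proofs use no other property of the SINR.

\begin{assumption}\label{as}\textbf{\textup{(Operating Regime)}}
To avoid rounding, $\Lambda$ and $n$ are integers. Further:
\begin{enumerate}
\item[(i)] slots are short, in that $n\ge\Lambda^2$ or, equivalently, $\gamma\ge\Lambda^3$;
\item[(ii)] $\sqrt\Lambda\le L\le\Lambda^A$, for a fixed number $A$;
\item[(iii)] $u\ge u_0$, where $u_0\ge1$ is an absolute constant fixed in Appendix C.
\end{enumerate}
\end{assumption}

\subsection{Main Results}

\begin{thm}\label{thm:main}\textbf{\textup{(The Optimal Mobility Exponent)}}
Fix $R\ge1$, $A$ and $\sigma_\xi/\eta$. There are constants $C$ and $\Lambda_0$ such that, under Assumption \ref{as} and for $\Lambda\ge\Lambda_0$,
\begin{equation}\label{eq:main}
\frac{u^2\Lambda^{\alpha_R}}{(\log\Lambda)^C}\le\log\frac1{P^*}\le\bar u^2\Lambda^{\alpha_R}(\log\Lambda)^C,
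\qquad\alpha_R\triangleq1-\frac1{2^{R+1}-2}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:silent}\textbf{\textup{(Control without Messages)}}
Under the hypotheses of Theorem \ref{thm:main}, there is a policy in which the motion of each relay depends only on its own measurements and on the slot number, and for which
\[
\log\frac1{P_{\rm out}}\ge\frac{u^2\Lambda^{1-2^{-R}}}{(\log\Lambda)^C}.
\]
\end{thm}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:silent}] See Appendix C, which relies on Appendix B. \end{proof}

Since $1-2^{-(R+1)}>\alpha_R$, one extra relay raises the exponent by more than any exchange of messages can.

Now let $P_0$ and $P_c$ grow by a common factor, with everything else fixed, so that $u\to\infty$. As usual for log-normal channels \cite{SU}, we measure diversity relative to a single link. The \textit{diversity order} of a family of policies is any limit point of $2u^{-2}\log(1/P_{\rm out})$.

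\begin{cor}\label{cor}\textbf{\textup{(Diversity Order)}}
One static relay has diversity order one. If $R$ relays move independently of the channel, their diversity order is at most $R$. Under the hypotheses of Theorem \ref{thm:main}, the best diversity order of $R$ causally steered relays lies between $\Lambda^{\alpha_R}(\log\Lambda)^{-C}$ and $\Lambda^{\alpha_R}(\log\Lambda)^C$.
\end{cor}
\begin{proof}[Proof of Corollary \ref{cor}]
The difference $\bar u-u$ stays constant. For one static relay, \eqref{eq:safe} and \eqref{eq:dead} give $\Phi(-\bar u)\le P_{\rm out}\le4\Phi(-u)$. The values of $X_1$ are nonnegatively correlated. Hence, for motion independent of the channel, Slepian's inequality and \eqref{eq:dead} give $P_{\rm out}\ge\Phi(-\bar u)^R$. The last claim follows from \eqref{eq:main}.
\end{proof}

\begin{rem}
The right-hand inequality in \eqref{eq:main} holds for every integer $n\ge1$, and for noiseless measurements too. It uses only $L\le\Lambda^A$ and $\bar u\ge1$. The policies that we construct keep the relays at least one correlation distance apart, so they respect the relay separation assumption of \cite{KP} for any smaller separation.
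\end{rem}

\subsection{Origin of the Exponent}

The following informal account may help in reading the proofs. A pattern of fades of depth $u$ and energy $u^2D$ has probability about $e^{-u^2D/2}$. Write $D=\Lambda/\lambda$. By Lemma \ref{lem:cm}, this energy suffices to spoil about $\tau/\lambda$ unit squares in time $\tau\le\Lambda$.

At this rate, the channel can close a wall of thickness $W$ around a relay, at radius $\lambda W$, before the relay leaves. It can then subdivide the interior in time $\lambda^2W^2$. The relay ends up at depth $W$ inside a fade, and is useless for time $W$. If $W$ is the time needed to defeat the other relays, all of them fail together. The times $W_{j+1}$ needed to defeat $j$ relays therefore satisfy
\[
W_1=1,\qquad W_{j+1}=\lambda^2W_j^2,\qquad\text{so that}\quad W_{R+1}=\lambda^{2^{R+1}-2}.
\]
Requiring the whole process to fit in one correlation time gives $D=\Lambda^{\alpha_R}$. The harder half of Theorem \ref{thm:main} shows that, up to logarithmic factors, no cheaper pattern defeats a well-organized team.

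\section{Conclusions}

For short slots, a region of suitable size and a sufficiently large fade margin, we have determined the power of $\Lambda$ that governs the optimal shadowing outage probability of any fixed number of steered relays. The logarithmic factors in our construction are large, so the result is a scaling law and not a practical design. We have not determined these factors, the exponent for long slots, or the best exponent without messages.

\section{Appendices}

\subsection{Appendix A: Proofs / Section 3}

\subsubsection{Proof of Lemma \ref{lem:cm}}

Let $F_\z$ be finitely many linear combinations of point evaluations of one component of the field. Let $G$ be the covariance matrix of the variables $F_\z(X)$. The reproducing property gives $\sum_\z F_\z(h)^2\le\|G\|_{\rm op}\|h\|^2$.

For (a), let $F_\z$ be evaluation at any $(\p_\z,t_\z)$ with $\p_\z\in U_\z$. Then $|G_{\z\z'}|\le e^{-\|\p_\z-\p_{\z'}\|_2}$, so the row sums of $G$ are bounded by an absolute constant. For (b), let $F_\z$ be a time increment at $\p_\z$ within $I$. Because the covariance is a product, the bound on $G_{\z\z'}$ acquires the factor $2|I|/\Lambda$. For (c), use a single increment.

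For (d), the field $X_2-\kappa X_1$ is independent of $X_1$. Thus $\|(f,\kappa f)\|$ is the Cameron--Martin norm of $f$ for $X_1$. The spectral density of $X_1$ is an absolute constant times $(1+\|\boldsymbol\omega\|_2^2)^{-3/2}\Lambda/(1+\Lambda^2\nu^2)$. The squared norm is therefore a constant times
\[
\int\left(\Lambda\|\partial_tf\|_{H^{3/2}}^2+\Lambda^{-1}\|f\|_{H^{3/2}}^2\right)dt .
\]
Bound the Sobolev norm $H^{3/2}$ by $H^2$, and use the bounded overlap of the translates of $\phi$. \hfill$\blacksquare$

\subsection{Appendix B: Evasion on Slowly Changing Boards}

This appendix is deterministic. Here $\ell$ is simply a large parameter.

\subsubsection{The Game}

Time advances in \textit{steps} $t=1,2,\ldots$. Each relay has its own \textit{board}, a square array of cells. Two cells are adjacent if they share a side. The cells carry unknown values $b_t(c)\in[0,1]$. In each step, each relay does one of the following.
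\begin{itemize}
\item It \textit{rests}.
\item It makes a \textit{bold step}: it enters its own cell or an adjacent cell $c$, and reads $b_t(c)$.
\item It makes a \textit{cautious step}, with a threshold of at most $1/2$: it reads $b_t(c)$ at an adjacent cell $c$, and enters $c$ only if the reading is at most the threshold.
\end{itemize}
Given parameters $K$ and $\lambda$, a relay is a \textit{guard} at a step if it rests or steps cautiously, and its latest entry into a cell took place at most $\ell^K\lambda$ steps earlier with a reading of at most $1/2$.

The \textit{load} of a set $B$ of cells is $\rho_t(B)\triangleq(|B|^{-1}\sum_{c\in B}b_t(c)^2)^{1/2}$. For an interval $I$ of steps, let $\osc_I(c)\triangleq\max_{t\in I}b_t(c)-\min_{t\in I}b_t(c)$.

\begin{thm}\label{thm:game}\textbf{\textup{(A Guard at Every Step)}}
For each $R$ there are $K$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, let $\lambda\in[2,e^\ell]$ be an integer, and let $0<\epsilon\le\ell^{-K-1}/\lambda$. Let every board have $\lambda^d$ cells, where $d=2^{R+1}-2$. Then there is a deterministic strategy such that, for every array $b$ satisfying
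\begin{description}
\item[B1.] $\rho_t(\text{board})\le\sqrt\epsilon$, for every board and every $t$, and
\item[B2.] $\sum_c\osc_I(c)^2\le\epsilon|I|$, for every interval $I$ of at most $\ell^K\lambda^d$ steps,
\end{description}
only guards make cautious steps, and there is a guard at every step after the first $\ell^K\lambda^d$.

The same holds with $d=2^R$ for a strategy in which each relay uses only its own readings and the step number.
\end{thm}

Throughout the proof, $\Ot(x)$ denotes a quantity of at most $\ell^Cx$, where $C$ depends only on $R$ and not on $K$. Put
\[
\delta\triangleq\sqrt{\epsilon\lambda},\qquad\theta\triangleq2^{-R-2}.
\]
We choose $K$ last. It exceeds all the finitely many exponents $C$ that occur, and it makes every term $\Ot(\delta)$ smaller than $\theta/10$.

\subsubsection{Squares, Stations \& Trackers}

Let $a_0\triangleq1$ and $a_k\triangleq\lambda a_{k-1}^2=\lambda^{2^k-1}$. A \textit{$k$-square} has side $a_k$. Each board is an $R$-square, each $k$-square with $k\ge1$ is partitioned into $(k-1)$-squares, and the $0$-squares are the cells.

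Fix a $k$-square $B$ with $k\ge1$. Divide it into $\lambda\times\lambda$ \textit{tiles} of side $a_{k-1}^2$. Each tile contains $a_{k-1}^2$ of the $(k-1)$-squares, which we number. Also divide each row of tiles into $a_{k-1}^2$ numbered \textit{camps}, each made of $\lambda$ horizontally consecutive $(k-1)$-squares. For $1\le i\le\lambda$ and $1\le o\le a_{k-1}^2$, the \textit{station} $(i,o)$ is the following list of $3\lambda$ squares, with repetitions allowed:
\begin{itemize}
\item square number $o$ of every tile in row $i$;
\item square number $o$ of every tile in column $i$;
\item the squares of camp number $o$ in row $i$.
\end{itemize}
There are $N=a_k$ stations, and every $(k-1)$-square is listed exactly three times in all.

Call two $(k-1)$-squares \textit{neighbors} if their tiles coincide or share a side. Neighbors lie within distance $O(a_{k-1}^2)$, and for $k=1$ they are adjacent cells. Every row of tiles meets every column. Hence \textit{the union of any two stations is connected} under this relation.

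The load of a station $s$ is $\chi_t(s)\triangleq(\sum_{B'\in s}\rho_t(B')^2)^{1/2}$. Its root mean square over all stations is $\sqrt{3\lambda}\,\rho_t(B)$.

A \textit{reading} of a square or station is obtained by inserting readings of its cells into the formula for its load. The cells may be read at different steps. Reading a station by bold steps takes $O(a_k)$ steps. Let $\omega_I(s)$ be the result of inserting $\osc_I$ into the formula for $\chi(s)$. By the triangle inequality, all true loads and readings of $s$ during $I$ lie within $\omega_I(s)$ of each other. By \textbf{B2},
\begin{equation}\label{eq:omega}
\sum_s\omega_I(s)^2\le3\epsilon|I|/a_{k-1}^2 .
\end{equation}
In the same way, the loads and readings of a $k$-square during $I$ lie within $\sqrt{\epsilon|I|}/a_k$ of each other. We record two consequences, valid for true loads and readings alike.
\begin{description}
\item[D1.] During $\Ot(a_k^2)$ steps, the load of a $k$-square varies by $\Ot(\sqrt\epsilon)$.
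\item[D2.] During $\Ot(a_k)$ steps, the load of a $(k-1)$-square, or of a station of a $k$-square, varies by $\Ot(\delta)$.
\end{description}
We also allow a \textit{truncated reading} of a station: if one of its squares has a reading above $\theta$, the value $\theta$ may be reported. Every reading $y$ taken during $I$, truncated or not, satisfies
\begin{equation}\label{eq:trunc}
|\min\{y,\theta\}-\min\{\chi_t(s),\theta\}|\le\omega_I(s),\qquad t\in I .
\end{equation}

A \textit{tracker} for $B$ is the following routine. Let $J\triangleq\lceil\log_2N\rceil=O(\ell)$. The tracker keeps sets of stations $\mathcal L_0,\ldots,\mathcal L_J$. The set $\mathcal L_J$ contains all stations. For $j<J$, the set $\mathcal L_j$ has $2^j$ members and is initially arbitrary. For each $j=1,\ldots,J$, the tracker repeats a \textit{pass}: it copies the current $\mathcal L_j$, requests a reading of each station in the copy, and replaces $\mathcal L_{j-1}$ by the $2^{j-1}$ stations with the lowest readings. The $J$ sequences of passes issue their requests in rotation. To \textit{serve} the tracker is to answer one request. Its \textit{recommendation} is the member of $\mathcal L_0$. It is \textit{warm} after $8NJ$ services.

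\begin{lem}\label{lem:track}\textbf{\textup{(Tracking)}}
Suppose that each service, and each gap between services, lasts at most $\Delta=\Ot(a_k)$ steps. Then the recommendation $s^*$ of a warm tracker satisfies, at every step $t$,
\[
\min\{\chi_t(s^*),\vartheta\}\le\sqrt{3\lambda}\,\rho_t(B)+\Ot(\delta)
\]
with $\vartheta=\theta$. If none of the last $8NJ$ readings was truncated, this also holds with $\vartheta=\infty$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:track}]
Put $t_0=t$, and let $\mathcal L_0$ be the set in force at that step. For $j=1,\ldots,J$, let $t_j$ be the start of the pass that produced $\mathcal L_{j-1}$, and let $\mathcal L_j$ now denote the copy used by that pass. A pass spans at most $2^jJ$ services. So $I_j\triangleq[t_j,t_{j-1}]$ spans at most $2^{j+1}J$ services, and these intervals together span at most $8NJ$.

Write $\langle\cdot\rangle_j$ for the root mean square over $\mathcal L_j$, and put $F_t\triangleq\min\{\chi_t,\vartheta\}$. Let $y$ be the readings of the $j$-th of these passes. Keeping the lowest readings gives $\langle\min\{y,\vartheta\}\rangle_{j-1}\le\langle\min\{y,\vartheta\}\rangle_j$. By \eqref{eq:trunc}, or its untruncated version, and by \eqref{eq:omega},
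\[
\langle F_{t_{j-1}}\rangle_{j-1}-\langle F_{t_j}\rangle_j
\le2\Big(2^{1-j}\sum_s\omega_{I_j}(s)^2\Big)^{1/2}
\le\frac{C\sqrt{\epsilon J\Delta}}{a_{k-1}}=\Ot(\delta).
\]
Summing over $j$ gives $F_t(s^*)\le\sqrt{3\lambda}\,\rho_{t_J}(B)+\Ot(\delta)$. Since $t-t_J=\Ot(a_k^2)$, \textbf{D1} allows us to replace $t_J$ by $t$.
\end{proof}

\subsubsection{The Strategy}

A relay that \textit{occupies} a $k$-square, $k\ge1$, keeps a warm tracker for it. The current recommendation is its \textit{home} station, and the camp of that station is its \textit{home camp}. A relay occupies a cell from its entry until it gives the cell up. Giving up a square includes giving up the smaller squares that the relay occupies inside it. We define three families of routines recursively.

\paragraph{$\Settle_k$ (one relay, bold steps).}
For $k=0$, the relay enters the given cell. For $k\ge1$, it starts a tracker for the given $k$-square, serves it until it is warm, and makes a visit. A \textit{visit} consists of the following actions.
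\begin{enumerate}
\item Give up the present $(k-1)$-square, if any.
\item Optionally, take one \textit{extra reading} of a station of this or an adjacent $k$-square.
\item Serve the tracker once, and read all squares of the resulting home camp.
\item Go to the square with the lowest reading and run $\Settle_{k-1}$ there.
\end{enumerate}
After $\Settle_k$, the relay occupies the $k$-square.

\paragraph{$\Rotate_k$ ($k+1$ relays, each occupying a $k$-square).}
A round of $\Rotate_0$ is one step of rest. For $k\ge1$, a round has one phase for each relay. In its phase, that relay makes a visit, while the other $k$ relays run $\Rotate_{k-1}$ in the $(k-1)$-squares that they occupy.

For $k\ge1$, the extra readings give each relay two abilities. First, in $N$ rounds it can read its own or an adjacent $k$-square. Second, it can \textit{shift} to an adjacent $k$-square. For this, it warms a second tracker for that square over $8NJ$ rounds, and occupies the new square in place of the old one from its next visit on.

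\paragraph{$\Carry_k$ ($k\ge1$ relays, each occupying a $k$-square).}
A round has one phase for each relay. In its phase, that relay is the \textit{traveler}, and the other $k-1$ are \textit{helpers}. The traveler moves between neighboring $(k-1)$-squares by \textit{jumps}. A jump has a threshold, and it is \textit{refused} if the reading of its target exceeds the threshold.

For $k=1$, a jump is a cautious step. For $k\ge2$, each helper fixes at the start of the phase a route of at most $2\lambda$ shifts, which stays in its home camp and passes through all squares of that camp. A jump then has two parts.
\begin{enumerate}
\item All $k$ relays run $\Rotate_{k-1}$, and the helpers perform \textit{checks}. In a check, every helper reads its own $(k-1)$-square. Each helper whose reading exceeds $\mu_{k-1}$ then makes the next shift on its route. Checks are repeated until one occurs in which no reading exceeds $\mu_{k-1}$. The number $\mu_{k-1}=\Ot(\sqrt\epsilon)$ is specified in Step 3 below.
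\item The helpers run $\Carry_{k-1}$. Meanwhile the traveler gives up its $(k-1)$-square, goes to the target by bold steps, and reads it. It runs $\Settle_{k-1}$ in the target or, if the jump is refused, in the square it came from.
\end{enumerate}

In its phase, the traveler makes a \textit{tour}. Let $s$ be its home and $s'$ the station that its tracker requests.
\begin{enumerate}
\item It explores $s\cup s'$ depth first, jumping to new squares with threshold $\theta$ and backtracking with threshold $2\theta$. At the first refusal it stops exploring. In either case it backtracks to its starting square.
\item It serves the tracker with the resulting reading of $s'$, truncated if there was a refusal.
\item It jumps to a square of its new home camp, with threshold $2\theta$, along a simple path of positive length in the union of its old and new homes.
\end{enumerate}
A tour has $O(\lambda)$ jumps. For the rest of the phase, all $k$ relays run $\Rotate_{k-1}$.

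\medskip
\textit{The strategy is as follows: all relays run $\Settle_R$ on their boards, and then they run $\Carry_R$ forever.}

\subsubsection{Proof of Theorem \ref{thm:game}}

\step{1}{Timing.}
We give every routine a fixed duration. A relay making bold steps inserts idle steps before its last call of $\Settle$, so that it finishes exactly when the relays holding the link finish a round. A phase of $\Carry_k$ is allotted time for the largest possible number of jumps and for $2\lambda k$ unsuccessful checks. Induction on $k$ gives the following durations.
\begin{center}
\begin{tabular}{ll}
visit in a $k$-square; round of $\Rotate_k$ & $\Ot(a_k)$\\
$\Settle_k$; reading a $k$-square; shifting between $k$-squares & $\Ot(a_k^2)$\\
check, or second part of a jump, in $\Carry_k$ & $\Ot(a_{k-1}^2)$\\
round of $\Carry_k$ & $\Ot(\lambda a_{k-1}^2)=\Ot(a_k)$
\end{tabular}
\end{center}
These durations do not depend on the thresholds $\mu_k$.

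A \textit{failure} occurs if a helper needs a shift beyond the end of its route, or if a jump is refused that has threshold $2\theta$ or has its target in the traveler's home. After a failure, the relays concerned stop moving. We consider the run up to the first failure, and show that this failure cannot occur.

Up to that moment, all routines keep to their durations. A relay that occupies a $k$-square, $k\ge1$, takes part in consecutive rounds of $\Rotate_k$ or $\Carry_k$. In each round it serves its tracker and gives up its $(k-1)$-square at least once. So Lemma \ref{lem:track} applies, and each occupation of a $(k-1)$-square lasts $\Ot(a_k)$ steps. Outside its own visits and tours, the relay occupies a square of its home camp.

We prove two statements by downward induction on $k$.
\begin{description}
\item[I1$(k)$,] for $k\ge1$. While a relay takes part in $\Carry_k$, its $k$-square has load $\Ot(\sqrt\epsilon)$.
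\item[I2$(k)$,] for $k\ge0$. While a relay settles in or occupies a $k$-square, that square has load at most $2^{R-k+1}\theta$.
\end{description}
For $k=R$, both follow from \textbf{B1}. In Steps 2--4 we assume them for some $k\ge1$.

\step{2}{The home station has small load.}
For a relay with a warm tracker in its $k$-square $B$, we claim that
\begin{equation}\label{eq:home}
\chi_t(\text{home})\le\sqrt{3\lambda}\,\rho_t(B)+\Ot(\delta).
\end{equation}
If none of the last $8NJ$ readings was truncated, this is Lemma \ref{lem:track}. Otherwise, the relay took part in $\Carry_k$ in $B$ within the last $\Ot(a_k^2)$ steps. By \textbf{I1}$(k)$ and \textbf{D1}, we have $\rho_t(B)=\Ot(\sqrt\epsilon)$. The bound of Lemma \ref{lem:track} with $\vartheta=\theta$ is then $\Ot(\delta)<\theta$. The minimum can therefore be dropped, which proves \eqref{eq:home}.

In particular, every home station has load $\Ot(\delta)$ during $\Carry_k$. By \textbf{D2}, this remains true of the traveler's old home until its phase ends.

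\step{3}{No failure occurs in $\Carry_k$, and \textbf{I1}$(k-1)$ holds if $k\ge2$.}
Every square of the traveler's old and new homes has readings $\Ot(\delta)<\theta$, so jumps to these squares are accepted. A square accepted with threshold $\theta$ has readings at most $\theta+\Ot(\delta)<2\theta$ for the rest of the phase, by \textbf{D2}. So backtracking jumps are accepted too.

Let $k\ge2$, and consider a helper during one phase. Its home does not change. Replace the value of each cell by its maximum over the phase so far. By Step 2 and \eqref{eq:omega}, the resulting load of its home is at most $\ell^C\delta$, for a known $C$. Define $\mu_{k-1}\triangleq\ell^C\sqrt\epsilon$ with this $C$. If all $\lambda$ squares of its camp had given a reading above $\mu_{k-1}$ in the phase, that load would exceed $\sqrt\lambda\,\mu_{k-1}=\ell^C\delta$. Hence the helper never exhausts its route.

When the helpers start $\Carry_{k-1}$, their squares have just given readings of at most $\mu_{k-1}$. That check and the second part of the jump last $\Ot(a_{k-1}^2)$ steps. Thus \textbf{D1} gives \textbf{I1}$(k-1)$.

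\step{4}{\textbf{I2}$(k-1)$ holds.}
A relay acquires a $(k-1)$-square in one of three ways.
\begin{itemize}
\item In a visit, it takes the lowest of the $\lambda$ readings in its home camp. By \eqref{eq:home} and \textbf{I2}$(k)$, this reading is at most $\sqrt3\cdot2^{R-k+1}\theta+\Ot(\delta)$.
\item In a jump, it takes a square that gave a reading of at most $2\theta$ in the same phase, or returns to its starting square, which has load $\Ot(\delta)$.
\item In a shift, it takes a square of its home camp during $\Carry_k$, which has load $\Ot(\delta)$.
\end{itemize}
By \textbf{D2}, the load changes by $\Ot(\delta)$ until the square is given up. In all three cases it stays below $2^{R-k+2}\theta$. This completes the induction, and shows that no failure occurs at any level.

\step{5}{There is always a guard.}
Every step of $\Rotate_k$, $k\ge1$, includes a step of $\Rotate_{k-1}$. Every step of $\Carry_k$, $k\ge2$, includes a step of $\Rotate_{k-1}$ or of $\Carry_{k-1}$. Hence, at every step of $\Carry_R$, some relay is running $\Rotate_0$ or $\Carry_1$.

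Such a relay rests in, or steps cautiously from, the cell it occupies. It entered that cell within the last $\Ot(a_1)=\Ot(\lambda)$ steps. By \textbf{I2}$(0)$, the reading at entry was at most $2^{R+1}\theta=1/2$. So this relay is a guard. Cautious steps occur only in $\Carry_1$, and the initial $\Settle_R$ lasts $\Ot(a_R^2)=\Ot(\lambda^d)$ steps. This proves the first part of the theorem.

\step{6}{The strategy without messages.}
For $R=1$, the two parts of the theorem coincide. For $R\ge2$, let each board be a $\lambda\times\lambda$ array of $(R-1)$-squares, so that it has $(\lambda a_{R-1})^2=\lambda^{2^R}$ cells. It has $N=\lambda$ stations. Station $i$ consists of row $i$, column $i$, and row $i$ again as its camp. Neighbors are adjacent squares.

After settling, the relays run $\Rotate_{R-1}$ forever. All durations are fixed, so the actions of a relay in this routine depend only on its own readings and the step number. At the same time, each relay makes consecutive tours of its own board. A jump now consists of reading the adjacent $(R-1)$-square through extra readings, and shifting to it if it is accepted. No helpers are needed, and a tour lasts $\Ot(\lambda a_{R-1}^2)=\Ot(a_R)$ steps.

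Inequality \eqref{eq:omega} and \textbf{D2} hold with $k=R$ as before. The proof of Lemma \ref{lem:track}, with \textbf{B1} used in its last line, shows that each home station has load $\Ot(\delta)$. The first paragraph of Step 3 then excludes failures, and Step 4 gives \textbf{I2}$(R-1)$. At lower levels there are no truncated readings, jumps or shifts. There, \eqref{eq:home} follows directly from Lemma \ref{lem:track}, and Steps 4 and 5 apply unchanged. \hfill$\blacksquare$

\subsection{Appendix C: Proofs / Section 4}

Throughout this appendix, $\ell=\log\Lambda$ and $\Lambda$ is sufficiently large.

\subsubsection{Proof of Theorem \ref{thm:main}: The Converse}

Fix a policy and a slot, and take that slot as time zero. By \textbf{G3} and $L\le\Lambda^A$, there is a $C_0$ such that the event
\[
E_0\triangleq\Big\{\sup_{\mathcal S\times[0,2\Lambda]}X_1\le C_0\sqrt\ell\Big\}
\]
has probability at least $1/2$. Put $H\triangleq\bar u+C_0\sqrt\ell$. For a function $f\ge0$, the \textit{$f$-run} is the run of the policy with $X$ replaced by $X-H(f,\kappa f)$, and with the same multipath terms and seed. We fix an outcome in $E_0$ and construct an $f$, depending on the outcome, whose run has an outage.

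\step{1}{Ramps.}
Let $\z\in\mathbb Z^2$, and let $0\le s<s'\le2\Lambda$ be integers. The \textit{ramp} $(\z,s,s')$ is the function $g(t)\phi(\p-\z)$, where $g$ vanishes up to time $s$, rises linearly to one at $s'$, stays at one until $2\Lambda$, and falls linearly to zero at $3\Lambda$. Its \textit{price} is $\Lambda/(s'-s)\ge1/2$. The integral in Lemma \ref{lem:cm}(d) is at most nine times the price.

We start from $f=0$ and add ramps while following the $f$-run forward in time. Each new ramp will vanish at every space-time point sampled so far. Adding it therefore leaves the past of the run unchanged.

A relay is \textit{caught at depth $W$} at an integer time $t_1$ if $f(\p,t)\ge1$ for all $t\in[t_1,2\Lambda]$ and all $\p$ within distance $W$ of its position at $t_1$. Distances in this proof are in $\|\cdot\|_\infty$. Ramps added later preserve this property.

To \textit{cover} a set is to add a ramp at every $\z$ within distance $W+2$ of it. Once these ramps have risen, a relay within distance one of the set at an integer time is caught. In particular, a relay cannot then leave a square with covered boundary without being caught.

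In Steps 2 and 3 we prove the following claim, for an absolute constant $C_1\ge49$.

\medskip\noindent
\textit{Let $W,\lambda\ge1$ and $t_0\ge\Lambda$ be integers with $t_0+C_1\ell\lambda^2W^2\le2\Lambda$. Starting at time $t_0$, any given relay can be caught at depth $W$ within time $C_1\ell\lambda^2W^2$. The added ramps have total price at most $C\ell\Lambda/\lambda$, and at most $C\ell$ of them are placed at any one $\z$.}

\step{2}{Enclosing the relay.}
Put $w\triangleq2W+5$ and $r\triangleq\lambda w$, so that $r^2\le\Lambda$. For each $\z$, let $s_\z$ be the least integer in $[t_0-\Lambda,t_0]$ such that no relay was in $\z+(-1,1)^2$ at any slot in $(s_\z,t_0]$. The ramp $(\z,s_\z,t_0+r)$ vanishes at all points sampled so far.

If $t_0-s_\z\le\tau<\Lambda$, then some relay came within distance one of $\z$ in the last $\tau+1$ time units. By the speed limit, there are at most $CR(\tau+1)$ such $\z$. The price of the ramp at $\z$ is at most $\Lambda/(t_0-s_\z+1)$. Summing over dyadic ranges of $t_0-s_\z+1$, the ramps with $t_0-s_\z<\Lambda$ have total price at most $C\ell\Lambda$. Every other ramp has price at most one. Hence all the ramps within distance $3r$ of the given relay have total price at most $C\ell\Lambda+Cr^2\le C\ell\Lambda$.

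Consider the squares centered at the relay with half-sides $r+iw$, for $i=1,\ldots,\lambda$. Covering their boundaries requires disjoint sets of these ramps. So one of the boundaries can be covered at price at most $C\ell\Lambda/\lambda$, and we cover it. At time $t_0+r$, its ramps have risen and the relay is still inside.

\step{3}{Shrinking the enclosure.}
Suppose that, at an integer time $t$, the relay is inside a square of side at most $4r$ whose boundary is covered by risen ramps. Cover the two midlines of the square with ramps $(\z,t,t+r^2)$. These vanish up to time $t$. There are at most $CrW$ of them, so their total price is at most $C\Lambda W/r\le C\Lambda/\lambda$.

By time $t+r^2$, the relay either has been caught, or is inside a square of half the side whose boundary is covered by risen ramps. After at most $\lceil\log_2(2r)\rceil$ repetitions the side is at most two, and the relay is caught. The total time is at most $r+r^2\lceil\log_2(2r)\rceil\le C_1\ell\lambda^2W^2$. This proves the claim.

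\step{4}{Catching all relays.}
Let $M\triangleq\lceil2C_1\ell\rceil\lambda^2$ and $W_j\triangleq M^{2^{j-1}-1}$, so that $W_{j+1}=MW_j^2$. Take $\lambda$ to be the largest integer with $W_{R+1}\le\Lambda$. Then
\[
\lambda\ge c\,\ell^{-1/2}\Lambda^{1/(2^{R+1}-2)} .
\]
Starting at time $\Lambda$, catch relay $R$ at depth $W_R$, then relay $R-1$ at depth $W_{R-1}$, and so on down to relay $1$. Catching relay $j$ takes time at most $W_{j+1}/2$. Since $\sum_{i<j}W_{i+1}/2\le W_j$, the claim applies each time, and the process ends at an integer time $t^*\le2\Lambda$.

For the same reason, relay $j$ was caught at most $W_j$ time units before $t^*$. By the speed limit, $f\ge1$ at its position at time $t^*$. There, $X_1-Hf\le-\bar u$. This holds for every $j$, so the $f$-run is in outage at $t^*$ by \eqref{eq:dead}.

\step{5}{Change of measure.}
The total price of $f$ is at most $\Pi\triangleq C\ell^{3/2}\Lambda^{\alpha_R}$. Let $\mathcal F$ be the set of all sums of ramps with total price at most $\Pi$, with at most $C\ell$ ramps at each $\z$, and with every $\z$ within distance $3\sqrt\Lambda$ of $\mathcal S$. This set is deterministic, and it contains the function constructed above.

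A member of $\mathcal F$ has at most $2\Pi$ ramps, each chosen from at most $\Lambda^C$ possibilities. Thus $\log|\mathcal F|\le C\ell\Pi$. By Lemma \ref{lem:cm}(d) and Cauchy--Schwarz, $\|(f,\kappa f)\|^2\le C\ell\Pi$ for every $f\in\mathcal F$.

Let $E$ be the event of an outage at one of the times $1,2,\ldots,2\Lambda$. Since $\PP(E_0)\ge1/2$, there is a fixed $f\in\mathcal F$ whose run has such an outage with probability at least $1/(2|\mathcal F|)$. By \textbf{G1} and $H^2\le C\ell\bar u^2$,
\[
\PP(E)\ge(2|\mathcal F|)^{-2}e^{-CH^2\ell\Pi}\ge\exp\left(-C\bar u^2\ell^{7/2}\Lambda^{\alpha_R}\right).
\]
This bound holds for every choice of the initial slot. A union bound over the $2\Lambda$ times, averaged over the initial slot, shows that $P_{\rm out}$ is at least $1/(2\Lambda)$ times the right-hand side. This proves the right-hand inequality in \eqref{eq:main}. \hfill$\blacksquare$

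\subsubsection{Proof of Theorems \ref{thm:main} and \ref{thm:silent}: Achievability}

Let $d=2^{R+1}-2$ for Theorem \ref{thm:main}, and $d=2^R$ for Theorem \ref{thm:silent}. With $K$ from Theorem \ref{thm:game}, put
\[
\lambda\triangleq\lfloor(\Lambda/\ell^4)^{1/d}\rfloor,\qquad
D\triangleq\Big\lfloor\frac{\Lambda}{\lambda\ell^{K+6}}\Big\rfloor,\qquad
\epsilon\triangleq\frac{\ell^5D}{\Lambda},\qquad m\triangleq\lceil10\ell\rceil .
\]
Then $\epsilon\lambda\le\ell^{-K-1}$ and $D\ge\Lambda^{1-1/d}/\ell^{K+7}$. It suffices to construct a policy with $P_{\rm out}\le e^{-u^2D/5}$.

At a fixed margin, small fades occur everywhere. We therefore realize each cell of the game as a ring that is wide enough for a relay to walk around them.

\step{1}{Rings and circuits.}
For $c\in\mathbb Z^2$, let the \textit{ring} $\mathcal A_c$ be the part of the square lattice $\mathbb Z^2$ lying in $\{2m\le\|\p-2mc\|_\infty\le3m\}$. A \textit{circuit} of $c$ is a cycle in $\mathcal A_c$ that surrounds the point $2mc$.

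Any two circuits of adjacent cells share a vertex. Indeed, their interiors overlap, and each contains a point outside the outer square of the other ring, so they cannot be disjoint. Also, every unit square meets a bounded number of rings.

A board of $\lambda^d\le\Lambda/\ell^4$ cells needs a square of side $O(\sqrt\Lambda/\ell)$. We place the $R$ boards, at least a unit distance apart, in a square $\mathcal S_0\subseteq\mathcal S$ of side $\sqrt\Lambda$. Each relay starts on its board.

\step{2}{Implementing the game.}
Subdivide each lattice edge into $\Lambda$ equal parts, and call the resulting vertices \textit{probe points}. A \textit{probe} consists of moving to an adjacent probe point, or staying, for $\lceil n/\Lambda\rceil$ slots, and then averaging the measurements there for $\lceil n/\Lambda\rceil\ge\Lambda$ slots.

Call $Y\triangleq|X|/u$ the \textit{level}. The \textit{estimated level} is obtained by replacing $X$ with the averaged measurements, divided by $\eta$. The averaged multipath terms, divided by $\eta$, will be called \textit{noise variables}. There is one for each relay, hop and probe period. They are independent centered Gaussians of variance at most $C/\Lambda$.

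Two adjacent rings contain $O(m^2\Lambda)$ probe points. A step of the game lasts a fixed number $O(m^2\Lambda)$ of probe periods, hence $O(\ell^2)$ time units. In step $j$, let $\widehat Y_j(\p)$ be the estimated level from the first probe of $\p$ in that step. If $\p$ is not probed, let it be the true level at the start of the step. Define
\begin{equation}\label{eq:b}
b_j(c)\triangleq\psi\Big(\min_\Gamma\max_{\p\in\Gamma}\widehat Y_j(\p)\Big),\qquad\psi(y)\triangleq\min\{1,\max\{0,4y-2\}\},
\end{equation}
where $\Gamma$ ranges over the circuits of $c$ and $\p$ over their probe points. The three actions of a relay in cell $c$ are implemented as follows.
\begin{itemize}
\item A resting relay stays where it is.
\item In a bold step to $c'$, it probes all of $\mathcal A_c\cup\mathcal A_{c'}$, computes $b_j(c')$, and parks on a minimizing circuit of $c'$.
\item In a cautious step to $c'$, it searches $\mathcal A_c\cup\mathcal A_{c'}$ depth first from its parking point, turning back at once from any point with $\widehat Y_j>3/4$. It evaluates \eqref{eq:b} over the fully probed circuits of $c'$, reporting one if there are none. Through points with $\widehat Y_j\le3/4$, it then goes to a minimizing circuit of $c'$ if the step is accepted, and back to its parking point otherwise.
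\end{itemize}
The policy runs the strategy of Theorem \ref{thm:game}, and restarts it every $T\triangleq\lceil e^{u^2D/4}\rceil$ steps. We call these periods \textit{epochs}. For $d=2^R$, the policy needs no messages.

\step{3}{Good windows.}
A \textit{window} consists of $\Lambda^2$ consecutive steps. It is \textit{good} if, on $\mathcal S_0$ and throughout the window, $X=X^0+h$ with $\|h\|\le u\sqrt D$, and the following conditions hold.
\begin{description}
\item[T1.] At the start of each step, every cell has a circuit on which $|X^0|\le u/4$.
\item[T2.] $|X^0(\p,t)-X^0(\q,s)|\le\ell\sqrt{(1+|t-s|)/\Lambda}$ whenever $\|\p-\q\|_2\le1/\Lambda$.
\item[T3.] Any $D$ noise variables of the window have sum of squares at most $u^2\ell^2D/\Lambda$.
\end{description}
We claim that a window is good with probability at least $1-2e^{-u^2D/2}$.

First, $X$ itself satisfies \textbf{T1} with probability tending to one. Call an edge closed at a given time if $|X|>u/4$ somewhere on it. For $m$ given edges $e$, consider the seminorm $F(X)\triangleq(\sum_e\sup_e|X|^2)^{1/2}$ at that time. By stationarity and Lemma \ref{lem:cm}(a), we have $\mathbb EF(X)\le C\sqrt m$ and $F(h)\le C\|h\|$, with absolute constants. If all $m$ edges are closed, then $F(X)>u\sqrt m/4$. By \textbf{G2}, this has probability at most $9^{-m}$ when $u\ge u_0$, for an absolute constant $u_0$. This fixes $u_0$.

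If every circuit of a cell contains a closed edge, planar duality gives a self-avoiding dual path across its ring that crosses only closed edges. This path has at least $m$ edges. There are at most $C\Lambda3^m$ self-avoiding dual paths of $m$ edges in $\mathcal S_0$. Hence $X$ violates \textbf{T1} with probability at most $C\Lambda^33^{-m}$, which tends to zero.

Second, $X$ satisfies \textbf{T2} with probability tending to one. Let $\tau\in[1,\Lambda^3]$ be a power of two. Consider the increments in \textbf{T2} with $|t-s|\le\tau$. They have variance at most $4\tau/\Lambda$, and covering numbers at most $1+(C\Lambda/r)^C$ at radius $r$. By \textbf{G3}, their expected supremum is at most $C\sqrt{\ell\tau/\Lambda}$. By \textbf{G2}, the supremum exceeds $\frac12\ell\sqrt{\tau/\Lambda}$ with probability at most $e^{-c\ell^2}$. Sum over the $O(\ell)$ values of $\tau$.

The functions satisfying \textbf{T1} and \textbf{T2} form a closed set. So \textbf{G2} provides the required decomposition with probability at least $1-e^{-u^2D/2}$.

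Finally, a window has at most $\Lambda^4$ noise variables. A chi-square variable with $D$ degrees of freedom exceeds $x$ with probability at most $2^{D/2}e^{-x/4}$. Thus \textbf{T3} fails with probability at most $\Lambda^{4D}2^{D/2}e^{-cu^2\ell^2D}\le e^{-u^2D/2}$. The claim follows.

\step{4}{In a good window, \textbf{B1} and \textbf{B2} hold.}
Consider two points at distance at most $1/\Lambda$, at two times within $\tau\ge1$ consecutive steps of the window. By \textbf{T2}, \textbf{T3} and Lemma \ref{lem:cm}(c), their levels, true or estimated, differ by at most
\begin{equation}\label{eq:point}
C\ell^2\sqrt{D\tau/\Lambda}\le\sqrt{\epsilon\tau}.
\end{equation}

Call a cell \textit{active} if $b_j(c)>0$ at some step $j$ of the window. At that step, the circuit given by \textbf{T1} contains a point with $\widehat Y_j>1/2$. By \eqref{eq:point}, $|h|\ge u/5$ at this point at the start of the step. Lemma \ref{lem:cm}(a) then shows that at most $CD$ cells are active. Since $\lambda^d\ge\Lambda/(2\ell^4)$,
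\[
\rho_j(\text{board})^2\le CD\ell^4/\Lambda\le\epsilon ,
\]
which is \textbf{B1}.

The value \eqref{eq:b} is a $4$-Lipschitz function of $\widehat Y_j$ in the supremum norm over $\mathcal A_c$. So $\osc_I(c)$ is at most $C/u$ times the sum of three quantities: the largest time oscillation of $X^0$ on $\mathcal A_c$ during $I$, the same for $h$, and the largest modulus of a noise variable used there during $I$. Inactive cells have no oscillation. Sum the squares over the active cells, using \textbf{T2}, Lemma \ref{lem:cm}(b) and \textbf{T3}, respectively, and the bounded overlap of the rings. This gives
\[
\sum_c\osc_I(c)^2\le\frac{CD}{\Lambda}\left(\ell^4|I|+\ell^2|I|+\ell^2\right)\le\epsilon|I| ,
\]
which is \textbf{B2}. Neither bound depends on how the relays moved.

\step{5}{A guard prevents outage.}
Suppose that all windows of an epoch are good. Since $\ell^K\lambda^d\le\Lambda^2$, the array \eqref{eq:b}, held constant after the epoch ends, satisfies the hypotheses of Theorem \ref{thm:game}.

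Consider a guard at step $j$. It entered its cell with a reading of at most $1/2$, so it parked on a circuit $\Gamma$ with estimated levels at most $5/8$. This was at most $\ell^K\lambda$ steps ago. By \eqref{eq:point}, all true and estimated levels on $\Gamma$ during step $j$ are at most $5/8+2\ell^{-1/2}<3/4$.

If the guard rests, its level is therefore below one. If it steps cautiously, it stays within distance $1/\Lambda$ of a probe point with $\widehat Y_j\le3/4$, so its level is again below one by \eqref{eq:point}. By \eqref{eq:safe}, no slot of step $j$ is in outage.

A cautious step by a guard also returns the correct value $b_j(c')$. Its search reaches all of $\Gamma$, and every circuit of $c'$ meets $\Gamma$. So the search probes in full every circuit of $c'$ on which $\widehat Y_j\le3/4$. All other circuits give the value one in \eqref{eq:b}.

By Theorem \ref{thm:game}, only guards step cautiously. Induction on $j$ now shows that the physical run coincides with the run of the strategy on the array \eqref{eq:b}. Hence there is a guard, and no outage, at every step of the epoch after the first $\Lambda^2$.

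\step{6}{Conclusion.}
An epoch contains at most $T$ windows. The expected fraction of its slots in outage is therefore at most
\[
\frac{\Lambda^2}{T}+2Te^{-u^2D/2}\le(\Lambda^2+4)e^{-u^2D/4}\le e^{-u^2D/5}.
\]
This proves the left-hand inequality in \eqref{eq:main}, and Theorem \ref{thm:silent}. \hfill$\blacksquare$

\end{document}
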